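\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\LOT}{\mathit{LOT}}
\newcommand{\LPoD}{\mathit{LPoD}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Quota-based Diversity in Lotteries\\ and Truthful Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In assignment with type constraints, agents are partitioned into types and items into blocks, and each type may occupy only part of each block. If every quota is at least a fraction $\alpha$ of its block, a planner who knows the utilities loses at most a factor $1/\alpha$ in welfare. Public housing and school seats, however, are allocated by lottery, and Benabbou et al.\ asked what quotas cost there. We determine the worst-case ratio between the expected welfare of random serial dictatorship without quotas and with them.

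Let there be $n$ agents, $m$ items and $l$ blocks, let $\alpha<1$, and let the smallest type-block capacity be $\lambda$, where $1\le\lambda\le n$. If the items in each block are identical, the ratio is $\Theta(l^{1/(\lambda+1)}/\alpha)$, and it is $(1+o(1))/\alpha$ when $\lambda/\ln(2l)\to\infty$. If agents have independent random preferences, and no item is more than $K$ times as likely to be chosen as another in its block, the ratio is $(1+o(1))K\ln m/\ln\frac1{1-\alpha}$ in the same limit, for fixed $K$ and $\alpha$. For unit-sum utilities, fixed $\alpha$ and $m=O(n)$, it is $\Theta(\sqrt n)$. For arbitrary utilities it is $n/\lambda$. Except in the unit-sum case, the upper bounds hold for every agent separately.

The last two losses are unavoidable for every non-wasteful mechanism that is truthful in expectation. A logarithmic loss in the second case is unavoidable for every non-wasteful, universally truthful mechanism. These lower bounds hold on instances where the quotas cost the planner almost nothing and the lottery without quotas is almost optimal.
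\end{abstract}

\section{Introduction}

Consider a public agency that assigns flats to households, or school seats to children, and wants each building or school to serve a mixed population. A common policy is to cap the share of each \emph{block} of items that may go to each \emph{type} of agent. In Singapore's public housing, the block quotas for the three ethnic groups are $87\%$, $25\%$ and $15\%$.

Benabbou, Chakraborty, Ho, Sliwinski and Zick~\cite{BCHSZ} formalized this setting and studied its \emph{price of diversity}, the ratio of the optimal welfare without quotas to the optimal welfare with them. They proved that it is at most $1/\alpha$, where $\alpha$ is the smallest quota, whatever the utilities and the size of the market. For Singapore this gives $6.67$.

That guarantee concerns a planner who knows the utilities. Real agencies do not know them. They order the applicants at random and let each one choose among the items still open to her. The same authors therefore proposed comparing this lottery with and without quotas, and left the comparison open~\cite[Section 6.5]{BCHSZ}.

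The answer can be very different from the planner's. Suppose that $1000$ applicants belong to the group with the $87\%$ quota, and that a block has $100$ flats. All but one of these applicants would like one of its $87$ upper flats, and would otherwise live elsewhere. The remaining applicant needs a ground-floor flat that nobody else wants. Other groups have no interest in the block. Without quotas, the remaining applicant gets her flat with certainty. With quotas, she gets it only if she is among the first $87$ of her group, which happens with probability $8.7\%$. The quota has drawn her into a competition for flats that she never wanted.

This raises two questions. For which preferences is the cost of quotas under the lottery small? When it is large, would another truthful mechanism do better?

\subsection{Our Contributions}

Table~\ref{tab} gives our answers. There are $n$ agents, $m$ items and $l$ blocks, and $\lambda\ge1$ is the smallest type-block capacity. We speak of \emph{large blocks} when $\lambda/\ln(2l)\to\infty$. A mechanism is \emph{non-wasteful} if no agent can be moved to a vacant item that she strictly prefers without violating a quota. This is weaker than ex post Pareto efficiency.

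\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Preferences & The lottery & Any truthful, non-wasteful mechanism\\
\midrule
Block-uniform & $\Theta(l^{1/(\lambda+1)}/\alpha)$ & $\ge 1/\alpha$\\
Block-uniform, large blocks & $(1+o(1))/\alpha$ & $\ge 1/\alpha$\\
$K$-balanced, large blocks & $(1+o(1))K\ln m/\ln\frac1{1-\alpha}$ & $\ge(1-o(1))\frac{1-\alpha}{\alpha}K\ln m$\\
Unit-sum, $m=O(n)$ & $\Theta(\sqrt n)$ & $\Omega(\sqrt n)$\\
Arbitrary, $n\ge\lambda$ & $n/\lambda$ & $\ge n/\lambda$\\
\bottomrule
\end{tabular}
\caption{The ratio of the welfare of the lottery without quotas to the welfare obtained with quotas, in the worst case over markets and preferences, for $\alpha<1$. In the third and fourth rows $\alpha$ and $K$ are fixed. Truthful means universally truthful in the third row and truthful in expectation in the others. Utilities are normalized only in the fourth row.}
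\label{tab}
\end{table}

When the items in a block are identical, as in school choice, the planner's bound carries over to the lottery for large blocks, and it holds for each agent (Section~\ref{sec:uniform}). A two-pass variant of the lottery guarantees each agent almost the quota of her own type, in place of the smallest quota.

Once agents distinguish between the items of a block, the worst-case price grows with the market, even if the differences are pure noise. Our main upper bound shows that for large blocks it grows only logarithmically when preferences are \emph{$K$-balanced} (Section~\ref{sec:noisy}). This means that they are independent across agents, and that choice probabilities within a block differ by at most a factor $K$. Without such an assumption the price is polynomial (Section~\ref{sec:general}).

These growing losses cannot be removed by redesigning the lottery while keeping it truthful and non-wasteful (Section~\ref{sec:truthful}). For example, take any such mechanism and quotas of $99\%$. There are unit-sum instances on which quotas alone cost a factor $1+o(1)$, and truthfulness alone costs a factor $1+o(1)$, but the mechanism loses a factor $\Omega(\sqrt n)$. If either truthfulness in expectation or non-wastefulness is dropped, the price $1/\alpha$ is attainable for all utilities.

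\subsection{Related Work}

The closest work is~\cite{BCHSZ}, which bounds the planner's loss and evaluates the lottery by simulation. Gross-Humbert et al.~\cite{GBBM} study sequential and swap mechanisms in the same model when agents also care about their neighbors. Shen et al.~\cite{SGGKM} measure the effect of diversity constraints on individual agents, for divisible goods and optimization-based rules. We know of no earlier bounds on the ratio between the two lotteries.

Without quotas, the lottery is random serial dictatorship~\cite{AS,BM}. Its approximate efficiency is studied in~\cite{ILWM}, its approximate envy-freeness in~\cite{Connor}, and its behavior in large markets in~\cite{CK,Vij}. Additive approximations by a limit market do not suffice here, because the probabilities that we compare may be tiny.

Filos-Ratsikas, Frederiksen and Zhang~\cite{FFZ} show that, for unit-sum utilities and $m=n$, random serial dictatorship is within a factor $\Theta(\sqrt n)$ of the optimum, and that no truthful mechanism does asymptotically better. Our unit-sum upper bound adapts their argument. Our lower bound, like theirs, lets an ordinary agent imitate an exceptional one. It does not follow from theirs, because our benchmark is itself a truthful mechanism.

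In matching with priorities, Kojima~\cite{Koj} shows that quotas can hurt their intended beneficiaries. Conflicts between stability, incentives and non-wastefulness under distributional constraints appear in~\cite{KK,Cho}. Moves within a capped region drive those conflicts, as moves within a block drive ours. Our bounds are quantitative and involve no priorities. Ashlagi et al.~\cite{ASS} design assignment mechanisms that may violate quotas slightly.

We borrow three standard tools: random sampling to make capacities slack, option sets of truthful mechanisms~\cite{BP}, and the moment inequality for ``new better than used'' distributions~\cite{BaP}.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{BCHSZ}.

\begin{definition}[Market]
A market consists of a set $N$ of $n$ agents, partitioned into types $N_1,\dots,N_k$; a set $M$ of $m$ items, partitioned into blocks $M_1,\dots,M_l$ of sizes $b_q=|M_q|$; and integer capacities $1\le\lambda_{pq}\le b_q$. An assignment is a matching of agents to items. It is \emph{feasible} if, for all $p$ and $q$, at most $\lambda_{pq}$ agents of $N_p$ are matched into $M_q$.
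\end{definition}

We write
\[
\lambda_q=\min_p\lambda_{pq},\qquad \lambda=\min_q\lambda_q,\qquad
\alpha_p=\min_q\frac{\lambda_{pq}}{b_q},\qquad \alpha=\min_p\alpha_p .
\]
The \emph{preference} of agent $i$ consists of utilities $u(i,j)\ge0$ and a strict ranking of the items that is consistent with them and breaks their ties. An unassigned agent has utility $0$. Preferences may be random, with utilities of finite mean. Welfare is the sum of the utilities. Its maximum over all assignments is $\OPT(u)$, and its maximum over feasible assignments is $\OPT_C(u)$. The planner's bound of~\cite{BCHSZ} is
\begin{equation}\label{eq:planner}
\OPT_C(u)\ge\alpha\,\OPT(u).
\end{equation}

In the \emph{free lottery}, the agents are served in uniformly random order, and each takes her favorite unassigned item, if any remains. In the \emph{quota lottery}, each agent chooses only among blocks in which her type is below capacity. Let $U_i$ and $U_i^C$ be the utilities of agent $i$ in the two lotteries. Let $\LOT(u)=\sum_i\E U_i$ and $\LOT_C(u)=\sum_i\E U_i^C$.

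\begin{definition}
The \emph{lottery price of diversity} is $\LPoD(u)=\LOT(u)/\LOT_C(u)$. The quota lottery \emph{retains a fraction $\gamma$} if
\[
\Pr[U_i^C\ge v]\ \ge\ \gamma\,\Pr[U_i\ge v]\qquad\text{for every agent $i$ and every $v>0$.}
\]
\end{definition}

Integrating over $v$ shows that retaining a fraction $\gamma>0$ implies $\LPoD(u)\le1/\gamma$. Any welfare guarantee for the free lottery then transfers to the quota lottery, multiplied by $\gamma$.

Our main upper bounds use one coupling, with a parameter $\theta\in(0,1]$. Give each agent an arrival time that is uniform in $[0,1]$, and put her in a sample $R$ with probability $\theta$. These choices are independent of each other and of the preferences.
\begin{itemize}
\item The \emph{free run} serves all agents in order of arrival and ignores the quotas.
\item The \emph{quota run} serves $R$ in order of arrival, then $N\setminus R$ in order of arrival, and respects the quotas.
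\end{itemize}
The second order is also uniformly random, because its distribution is invariant under relabeling the agents. The two runs are therefore distributed as the two lotteries.

Let $\varphi(s)=se^{1-s}$, which is less than $1$ for $s\in(0,1)$. We use the Chernoff bound in the following form. If a sum $X$ of independent Bernoulli variables has mean at most $sa$, then $\Pr[X\ge a]\le\varphi(s)^a$. We also use Ville's inequality: a nonnegative supermartingale that starts at $Z_0$ ever reaches $a$ with probability at most $Z_0/a$.

\section{The Price of Diversity with Identical Items}\label{sec:uniform}

Preferences are \emph{block-uniform} if every agent has the same utility for all items of a block and ranks them consecutively. Each agent thus has a strict ranking of the blocks.

\begin{theorem}\label{thm:uniform}
\begin{enumerate}
\item[(i)] For block-uniform preferences, the quota lottery retains a fraction $\alpha/(11\,l^{1/(\lambda+1)})$. It also retains a fraction $s\alpha(1-l\varphi(s)^\lambda)$ for every $s\in(0,1)$. In particular, $\LPoD(u)\le(1+o(1))/\alpha$ for large blocks.
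\item[(ii)] Let $l\ge1$ and $1\le\lambda<b$. There is a market with $l$ blocks of size $b$ and capacity $\lambda$ in which the supremum of $\LPoD(u)$ over block-uniform preferences is at least $\frac1\alpha\max\{1,\ l^{1/(\lambda+1)}/36\}$.
\end{enumerate}
\end{theorem}

The factor $l^{1/(\lambda+1)}$ has no counterpart for the planner. Among many blocks, a few reach their capacity early by chance, and the agents they turn away can all descend on the same second choice. The upper bound rests on the following lemma.

\begin{lemma}\label{lem:uniform}
Let preferences be block-uniform, and fix the arrival times and any set $R$. Suppose that the outcome of the free run, restricted to $R$, is feasible. Then every agent of $R$ who is assigned in the free run receives a block at least as good in the quota run.
\end{lemma}

\begin{proof}
We use induction along the order of arrival. Let $i\in R$ receive block $q$ in the free run. Consider an earlier agent $a\in R$ who takes block $q$ in the quota run. Block $q$ had a vacancy at her turn in the free run, so she received there a block that she ranks at least as high as $q$. By induction, she also ranks $q$ at least as high as that block. Hence she receives $q$ in both runs.

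At the turn of $i$ in the quota run, the occupants of $q$ together with $i$ are therefore agents of $R$ who receive $q$ in the free run. By hypothesis they fit into $q$ within the capacities. So $q$ is available to $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Put $x=l^{1/(\lambda+1)}$.

(i) Condition on preferences and arrival times for which $U_i\ge v$, and on the independent event $i\in R$. Let $X_q$ count the agents of $R\setminus\{i\}$ who receive block $q$ in the free run. It is binomial with mean at most $\theta b_q\le\theta\lambda_q/\alpha$. Lemma~\ref{lem:uniform} gives $U_i^C\ge v$ unless $X_q\ge\lambda_q$ for the block of $i$, or $X_q\ge\lambda_q+1$ for another block.

For $\theta=s\alpha$, this failure has probability at most $l\varphi(s)^\lambda$. This proves the second bound, and letting $s\to1$ slowly gives the statement for large blocks.

For $\theta=\alpha/(2ex)$, the block of $i$ fails with probability at most $1/(2e)$, by Markov's inequality. Each other block fails with probability at most
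\[
\binom{b_q}{\lambda_q+1}\theta^{\lambda_q+1}\le\Big(\frac{e\theta}{\alpha}\Big)^{\lambda_q+1}\le(2x)^{-(\lambda+1)}\le\frac1{4l}.
\]
The total is below $1/2$, so the lottery retains $\theta/2\ge\alpha/(11x)$.

(ii) Take one type, divided into groups $G_1,\dots,G_l$ of $b$ agents each. Members of $G_1$ have utility $1$ for block $1$. For $q\ge2$, members of $G_q$ have utility $2\eps$ for block $q$ and $\eps$ for block $1$. All other utilities are $0$. The free lottery gives everyone her first choice. As $\eps\to0$, the price tends to $1/P$, where $P$ is the probability that a fixed $i\in G_1$ gets block $1$ in the quota lottery.

Suppose that $i$ arrives at time $t$. She gets block $1$ only if two independent events occur. First, fewer than $\lambda$ members of $G_1$ precede her. Call this probability $f(t)$. Then $\int_0^1f=\alpha$, and so $P\le\alpha$. Second, $Z<\lambda$, where $Z$ counts the other groups in which at least $\lambda+1$ members precede her. Indeed, each such group has a member who misses her first choice and takes block $1$ unless it is already closed.

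Here $Z$ is binomial with $l-1$ trials and some success probability $p(t)$. Each group contains $\lambda+1$ disjoint subgroups of size $\lfloor b/(\lambda+1)\rfloor\ge1/(4\alpha)$. Therefore
\[
p(t)\ge\big(1-e^{-t/(4\alpha)}\big)^{\lambda+1}\ge\min\{t/(8\alpha),\,1/2\}^{\lambda+1}.
\]
Since $\E[1/(Z+1)]\le1/(l\,p(t))$ and $\lambda\le2^{\lambda+1}$, Markov's inequality gives
\[
\Pr[Z<\lambda]\le\frac{\lambda}{l\,p(t)}\le\max\Big\{\frac{16\alpha}{xt},\frac4x\Big\}^{\lambda+1}.
\]
For $x\ge4$ we conclude that
\[
P\le\int_0^\infty\min\Big\{1,\Big(\frac{16\alpha}{xt}\Big)^2\Big\}\,dt+\frac4x\int_0^1f(t)\,dt=\frac{36\alpha}{x}.
\]
For $x<4$, the bound $P\le\alpha$ suffices.
\end{proof}

In this market no feasible assignment gives block $1$ to more than $\lambda$ members of $G_1$. The lower bound $1/\alpha$ therefore holds for every mechanism, as in the tight example of~\cite{BCHSZ}.

\subsection{The Impact of Unequal Quotas}

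The planner can preserve a fraction $\alpha_p$ of the utility of every type $p$ at once. This is what underlies the disparity bound of~\cite{BCHSZ}. The quota lottery cannot do so.

\begin{example}
Take Singapore's quotas $0.87$, $0.25$ and $0.15$, three blocks of size $b\to\infty$, and $b$ agents of each type. Type $p$ ranks block $p$ first, and types $2$ and $3$ rank block $1$ second. The free lottery gives everyone her first choice. In the quota lottery, with probability tending to $1$, types $2$ and $3$ fill their quotas in block $1$ before $55\%$ of the agents have been served. Type $1$ is left with $60\%$ of that block, well below its quota.
\end{example}

A small change repairs this. The \emph{two-pass lottery} with parameter $s\in(0,1)$ puts each agent of type $p$ in $R$ independently with probability $s\alpha_p$, and then performs the quota run. It is truthful, because its order does not depend on the reports.

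\begin{theorem}
For block-uniform preferences and $v>0$, the two-pass lottery gives an agent $i\in N_p$ utility at least $v$ with probability at least $s\alpha_p(1-kl\varphi(s)^\lambda)\Pr[U_i\ge v]$.
\end{theorem}

\begin{proof}
Condition as in the proof of Theorem~\ref{thm:uniform}(i). For each pair $(p',q)$, count the agents of type $p'$ in $R\setminus\{i\}$ who receive block $q$ in the free run. This count has mean at most $s\lambda_{p'q}$, so it reaches $\lambda_{p'q}$ with probability at most $\varphi(s)^\lambda$. If no count reaches its capacity, Lemma~\ref{lem:uniform} applies.
\end{proof}

\section{The Price of Diversity with Noisy Preferences}\label{sec:noisy}

Flats in the same building are not identical. For $j\in S\subseteq M$, let $P_i(j,S)$ be the probability that $j$ is the favorite item of agent $i$ in $S$.

\begin{definition}
Let $K\ge1$. Random preferences are \emph{$K$-balanced} if they are independent across agents and
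\[
P_i(j',S)\le K\,P_i(j,S)
\]
for every agent $i$, every $S\subseteq M$, and all $j,j'\in S$ that lie in the same block.
\end{definition}

Different agents may have different distributions. Their tastes for blocks may be arbitrary, and may depend on their types in any way. Adding i.i.d.\ noise to block-uniform utilities, as in the distance-based model of~\cite{BCHSZ}, gives $K=1$ when ties are broken uniformly at random. Logit choice is $K$-balanced if each agent's choice weights within a block differ by at most a factor $K$.

\begin{theorem}\label{thm:noisy}
For $K$-balanced preferences, the quota lottery retains a fraction
\[
\frac{\alpha}{75\,K\,l^{1/\lambda}\ln(8m)}.
\]
For fixed $\alpha<1$ and large blocks, it retains a fraction
\[
(1-o(1))\,\frac{\ln\frac1{1-\alpha}}{K\ln m}.
\]
\end{theorem}

Theorem~\ref{thm:log} will show that the second bound is tight, including its constant.

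The idea is to make $R$ so sparse that every block sells out in the free run no later than it reaches a capacity in the quota run. Fix $s,\eps\in(0,1)$ and put
\[
\Lambda=\ln\frac m\eps,\qquad
\theta=\frac{1-(1-s\alpha)^{1/\Lambda}}{K},\qquad
\delta=\eps+l\varphi(s)^\lambda .
\]
Fix an agent $i$ and consider both runs \emph{without her}. Let $a_1,\dots,a_{n-1}$ be the other agents in order of arrival. At step $t$, agent $a_t$ chooses in the free run, and she also chooses in the quota run if $a_t\in R$. The second pass of the quota run plays no part.

Let $A_t$ be the set of items unassigned in the free run before step $t$, with $t=n$ denoting the final state. The coupling is \emph{intact at $t$} if, for every $r\le t$, each block $M_q$ that meets $A_r$ has fewer than $\lambda_q$ occupants in the quota run before step $r$.

We use one elementary fact repeatedly:
\begin{equation}\label{eq:mono}
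\text{if $A\subseteq A'$ and an agent removes her favorite item from each, the inclusion persists.}
\end{equation}
Indeed, if her favorite in $A'$ lies in $A$, it is also her favorite in $A$.

\begin{lemma}\label{lem:intact}
If the coupling is intact at $t$, then before step $t$ every item of $A_t$ is available to every type in the quota run. The coupling is intact at $n$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
The first claim holds for $t=1$. If it holds at $t$, then by~\eqref{eq:mono} the items of $A_{t+1}$ are still unassigned in the quota run after step $t$. If the coupling is intact at $t+1$, their blocks are also open to all types. The claim follows by induction.

For the second claim, condition on the arrival times. At step $t$, reveal the preference of $a_t$ and whether $a_t\in R$. Let $\mathcal F_t$ be the information revealed in the first $t$ steps.

\emph{Items do not survive long in the free run.} For an item $j$, consider the process that equals $\exp(\sum_{r\le t}P_{a_r}(j,A_r))$ if $j\in A_{t+1}$, and $0$ otherwise. It starts at $1$, and it is a supermartingale because $(1-p)e^p\le1$. By Ville's inequality and a union bound over items, with probability at least $1-\eps$,
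\begin{equation}\label{eq:hazard}
\sum_{r\le t}P_{a_r}(j,A_r)\le\Lambda\qquad\text{for all $t$ and all $j\in A_{t+1}$.}
\end{equation}

\emph{Blocks fill slowly in the quota run.} Fix a block $M_q$, and let $Y_t$ be its number of occupants in the quota run after step $t$. As long as $A_t$ meets $M_q$, define
\[
h_t=\min_{j\in A_t\cap M_q}P_{a_t}(j,A_t),\qquad
\eta_t=\theta Kh_t,\qquad
\rho_t=\prod_{r\le t}(1-\eta_r).
\]
Call step $t$ \emph{active} if the coupling is intact at $t$, the set $A_t$ meets $M_q$, and $\rho_t\ge1-s\alpha$. The active steps form an initial segment. The quantities above, and whether step $t$ is active, are determined by $\mathcal F_{t-1}$.

At an active step, the set $S$ of items available to $a_t$ in the quota run contains $A_t$. Let $j$ attain the minimum $h_t$. Every $j'\in S\cap M_q$ satisfies
\[
P_{a_t}(j',S)\le K\,P_{a_t}(j,S)\le K\,P_{a_t}(j,A_t)=Kh_t .
\]
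Put $c=b_q-Y_{t-1}$. Given $\mathcal F_{t-1}$, we therefore have $Y_t=Y_{t-1}+1$ with probability at most $c\,\eta_t$.

Let $z=1/s$. For $t=0$ and for active $t$, define
\[
w_t=z-(z-1)\frac{1-s\alpha}{\rho_t}\in[1,z],\qquad
\Psi_t=z^{Y_t}\,w_t^{\,b_q-Y_t},
\]
and keep $\Psi$ constant after the last active step. The definition gives $w_{t-1}=w_t+\eta_t(z-w_t)$. At an active step, Bernoulli's inequality yields
\[
\E[\Psi_t\mid\mathcal F_{t-1}]
\le z^{Y_{t-1}}w_t^{\,c}\Big(1+c\,\eta_t\Big(\frac z{w_t}-1\Big)\Big)
\le z^{Y_{t-1}}\big(w_t+\eta_t(z-w_t)\big)^c=\Psi_{t-1}.
\]
Moreover $\Psi_0=(1+(1-s)\alpha)^{b_q}\le e^{(1-s)\lambda_q}$. By Ville's inequality, $\Psi$ ever reaches $z^{\lambda_q}$ with probability at most $\varphi(s)^{\lambda_q}\le\varphi(s)^\lambda$.

\emph{Conclusion.} Suppose that~\eqref{eq:hazard} holds and that the coupling is intact at $t$ but not at $t+1$. Then some block $M_q$ contains an item $j\in A_{t+1}$ and has $Y_t\ge\lambda_q$. Applying~\eqref{eq:hazard} to $j$ gives $\sum_{r\le t}h_r\le\Lambda$. Since $1-\theta Kh\ge(1-\theta K)^h$ for $h\in[0,1]$, we get $\rho_t\ge(1-\theta K)^\Lambda=1-s\alpha$. So step $t$ is active for this block, and $\Psi_t\ge z^{\lambda_q}$. A union bound over the blocks completes the proof.
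\end{proof}

A small failure probability is not yet enough. An agent's chance of getting a good item may be far below $\delta$, so it could in principle lie entirely within the failure event. The next lemma excludes this. It needs independent preferences, but not balance.

\begin{lemma}\label{lem:nbu}
Let $S\subseteq M$ be nonempty. Let $\tau$ be the time at which the last item of $S$ is taken in the free run without $i$, with $\tau=1$ if this never happens. Then
\[
\Pr[\tau>x+y]\le\Pr[\tau>x]\,\Pr[\tau>y]\qquad\text{for all $x,y\ge0$,}
\]
and consequently $\E[\tau^2]\le2(\E\tau)^2$.
\end{lemma}

\begin{proof}
We may assume $x+y<1$. For $V\subseteq N\setminus\{i\}$, let $f(V)$ be the probability that an item of $S$ remains when only the agents of $V$ choose from $M$, in uniformly random order and without quotas. By~\eqref{eq:mono}, deleting agents from a sequence can only enlarge the set of remaining items. Hence $f$ is nonincreasing.

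Let $V_1$ and $V_2$ be the agents other than $i$ who arrive in $[0,x]$ and in $(x,x+y]$. If $\tau>x+y$, then $V_1$ alone leaves an item of $S$, and so does $V_2$ alone. Given the two sets, these events are independent. Therefore
\[
\Pr[\tau>x+y]\le\E[f(V_1)f(V_2)].
\]
Given $V_1$, each agent outside $V_1$ lies in $V_2$ independently with probability $y/(1-x)$. So $\E[f(V_2)\mid V_1]$ is a nondecreasing function of $V_1$. Harris's inequality~\cite{Har} states that a nondecreasing and a nonincreasing function of independent bits have nonpositive covariance. It gives
\[
\E[f(V_1)f(V_2)]\le\E f(V_1)\,\E f(V_2)=\Pr[\tau>x]\,\Pr[\tau>y].
\]
Integrating over $x,y\ge0$ gives $\E[\tau^2]/2\le(\E\tau)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Condition on the preference of $i$, which does not affect the runs without her. Let $S=\{j:u(i,j)\ge v\}$, which we may assume to be nonempty, and define $\tau$ as in Lemma~\ref{lem:nbu}. In the free run, $i$ gets an item of $S$ exactly when she arrives before $\tau$. Thus $\Pr[U_i\ge v]=\E\tau$.

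Let $F$ be the event that the coupling without $i$ is not intact at $n$. If $F$ does not occur, $i\in R$, and $i$ arrives before $\tau$, then by Lemma~\ref{lem:intact} an item of $S$ is available to her in the quota run. By the Cauchy--Schwarz inequality and the two lemmas,
\[
\Pr[U_i^C\ge v]\ge\theta\big(\E\tau-\E[\tau\mathbf 1_F]\big)
\ge\theta\Big(\E\tau-\sqrt{\delta\,\E[\tau^2]}\Big)
\ge\theta\big(1-\sqrt{2\delta}\big)\Pr[U_i\ge v].
\]
Averaging over her preference preserves the inequality between the outer terms.

For the first bound, take $\eps=1/8$ and $s=(8l)^{-1/\lambda}/e$. Then $\delta\le1/4$. Since $\Lambda\ge1$, we have $\theta\ge s\alpha/(K\Lambda)\ge\alpha/(8eKl^{1/\lambda}\Lambda)$. It remains to note that $8e/(1-1/\sqrt2)<75$.

For the second bound, hold $s$ and $\eps$ fixed. With large blocks, $m\to\infty$ and $\delta\to\eps$, while $\theta=(1+o(1))\ln\frac1{1-s\alpha}/(K\ln m)$. Now let $s\to1$ and $\eps\to0$.
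\end{proof}

\section{The Price of Diversity with Arbitrary Utilities}\label{sec:general}

Utilities are \emph{unit-sum} if $\sum_ju(i,j)=1$ for every agent $i$.

\begin{theorem}\label{thm:general}
For arbitrary preferences, the quota lottery retains a fraction $\min\{1,\lambda/n\}$. For unit-sum utilities,
\[
\LPoD(u)\le\frac1\alpha\sqrt{6\max\{n/\alpha,\,m\}} .
\]
\end{theorem}

\begin{proof}
We may fix the preferences. For the first claim, run both lotteries in the same order. The first $\lambda$ agents meet no closed block, so they make the same choices in both. The probability that $U_i\ge v$, given the position of $i$, is nonincreasing in that position. The claim follows.

For the second claim we adapt~\cite{FFZ}. Fix an optimal feasible assignment. After $t$ turns of the quota lottery, at most $t$ of its pairs have an agent who has been served. At most $t$ have an item that has been taken, and at most $t$ belong to a type-block pair that is at capacity. Every other pair is still available, and each pair has utility at most $1$. The next agent therefore has expected utility at least $(\OPT_C(u)-3t)/n$. Summing the positive terms and using~\eqref{eq:planner}, we obtain
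\[
\LOT_C(u)\ge\frac{\OPT_C(u)^2}{6n}\ge\frac{\alpha^2\,\OPT(u)^2}{6n}.
\]

Next, a block that is closed to some type has at least a fraction $\alpha$ of its items taken. So after $t$ turns, at most $t/\alpha$ items are unavailable to any agent. Let $f_i(x)$ be the $(\lfloor x\rfloor+1)$-th highest utility of $i$, with $f_i(x)=0$ for $x\ge m$. This function is nonincreasing and has integral $1$. Hence
\[
\LOT_C(u)\ge\frac1n\sum_i\sum_{t=0}^{n-1}f_i(t/\alpha)
\ge\frac\alpha n\sum_i\int_0^{n/\alpha}f_i\ \ge\ \min\{\alpha,\,n/m\}.
\]
Multiply the two bounds, take square roots, and use $\LOT(u)\le\OPT(u)$.
\end{proof}

\section{The Price of Diversity for Truthful Mechanisms}\label{sec:truthful}

A \emph{mechanism} $\mathcal A$ knows the market, including the types, and maps reported preferences to a possibly random feasible assignment. We write $u(\mathcal A)$ for its expected welfare under truthful reports. It is \emph{truthful in expectation} if no agent can raise her expected utility by misreporting, whatever the others report.

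It is \emph{non-wasteful} if, in every assignment that it outputs, no agent can feasibly be moved to a vacant item of strictly higher reported utility. This includes unassigned agents and moves within a block. A \emph{universally truthful, non-wasteful} mechanism is a random choice among deterministic, truthful, non-wasteful mechanisms.

The quota lottery has all these properties. An agent's report does not affect the items offered to her. If she prefers an item that remains vacant, its block was already closed to her type at her turn, and it stays closed. The lower bounds below therefore apply to the lottery in particular.

We use the following markets.

\begin{definition}[Core market]
Let $1\le\lambda<b$. In a core market, all blocks have size $b$ and all capacities equal $\lambda$, so $\alpha=\lambda/b$. There are $g$ \emph{core} blocks and $\lceil n/\lambda\rceil$ \emph{outer} blocks. The number and sizes of the types are arbitrary, and we put $n_1=|N_1|$.
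\end{definition}

Agents outside $N_1$ will always have utility $1$ for outer items and $0$ for core items, up to scaling. However $n-1$ agents are placed, some outer block has fewer than $\lambda$ of them. This gives the following fact, both for non-wasteful mechanisms and for the free lottery:
\begin{equation}\label{eq:outer}
\text{an agent with utility $w$ for every outer item receives utility at least $w$.}
\end{equation}
In particular, only agents of $N_1$ ever hold core items.

\subsection{Polynomial Lower Bounds}

\begin{theorem}\label{thm:poly}
Let $\mathcal A$ be a non-wasteful mechanism on a core market that is truthful in expectation.
\begin{enumerate}
\item[(i)] If $g=1$, then $\sup_u\LOT(u)/u(\mathcal A)\ge n_1/\lambda$.
\item[(ii)] Let $n_1\ge b^2$, $r=\min\{\lambda,b-\lambda\}$ and $g=\lfloor\sqrt{n_1/(r\lambda)}\rfloor$. There are unit-sum utilities for which $u(\mathcal A)\le4$, while $\OPT(u)$, $\OPT_C(u)$ and $\LOT(u)$ all lie in $[gr,gr+2]$. Consequently,
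\[
\frac{\LOT(u)}{u(\mathcal A)}\ge\frac{\sqrt{(1-\alpha)\,n_1}}{8}.
\]
\end{enumerate}
\end{theorem}

With $n_1=n$, part (i) matches Theorem~\ref{thm:general} exactly. With $\alpha$ fixed and $n_1=\Omega(n)$, the market in part (ii) has $m=O(n)$, so part (ii) matches that theorem up to a constant.

Call $\lambda$ of the items in each core block \emph{hot}, and the others \emph{cold}. The \emph{ordinary} preference has utility $2$ for hot items, $1$ for outer items and $0$ for cold items. The key fact is that a cold item can be no easier to obtain than a hot one, even if nobody else wants it.

\begin{lemma}\label{lem:cold}
Let $\mathcal A$ be as in Theorem~\ref{thm:poly}. Fix $i\in N_1$ and arbitrary reports for the rest of $N_1$. Let $h$ be the probability that $i$ gets a hot item when she reports the ordinary preference. Under any report, she gets a cold item with probability at most $h$.
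\end{lemma}

\begin{proof}
By~\eqref{eq:outer}, the ordinary report yields a hot item with probability $h$ and an outer item otherwise.

For $B>1$, consider the report with utility $B+1$ for hot items, $B$ for cold items and $1$ for outer items. Under it, $i$ is always assigned. She never gets a cold item. If she did, at most $\lambda-1$ other items of her block would be occupied, and she could be moved to a vacant hot item in that block. So this report yields a hot item with some probability $h'$ and an outer item otherwise.

Truthfulness at the ordinary preference gives $1+h\ge1+h'$. Now suppose that some report yields a cold item with probability $c$. Truthfulness at the second preference gives $1+Bh'\ge Bc$. Hence $c\le h+1/B$, and we let $B\to\infty$. The argument is unchanged if all reports are scaled to be unit-sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
(i) If all of $N_1$ is ordinary, some $i\in N_1$ gets a hot item with probability at most $\lambda/n_1$. Change her utility to $B$ for one cold item and $0$ for all other items. By~\eqref{eq:outer}, nobody else takes that item in the free lottery, so $\LOT(u)\ge B$. By Lemma~\ref{lem:cold}, $u(\mathcal A)\le B\lambda/n_1+2n$. Let $B\to\infty$.

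(ii) Mark $r$ cold items in each core block. Give the $gr$ marked items distinct \emph{admirers}, chosen uniformly at random from $N_1$. An admirer has utility $1$ for her item and $0$ for all others. The rest of $N_1$ is ordinary. Scale all utilities to be unit-sum. There are at least $n$ outer items, so the agents who are not admirers contribute at most $2$ in total to any assignment.

The free lottery gives every admirer her item, by~\eqref{eq:outer}. Giving the admirers their items is also feasible, since $r\le\lambda$. This proves the claim about $\OPT$, $\OPT_C$ and $\LOT$.

Fix a marked item $j$ and condition on the admirers of the other marked items. The admirer of $j$ is uniform among the remaining $n_1-gr+1$ agents of $N_1$. If all these agents reported the ordinary preference, their probabilities of getting a hot item would sum to at most $g\lambda$. By Lemma~\ref{lem:cold}, the admirer of $j$ gets $j$ with probability at most $g\lambda/(n_1-gr+1)$.

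Since $gr\le\sqrt{n_1}$, this denominator is at least $n_1/2$. The expected number of admirers who get their items is thus at most $2g^2r\lambda/n_1\le2$. Some choice of admirers therefore gives $u(\mathcal A)\le4$. Finally, $g\ge1$ and $r/\lambda\ge1-\alpha$, so $gr\ge\frac12\sqrt{(1-\alpha)n_1}$.
\end{proof}

Both assumptions on $\mathcal A$ are needed. To see this, run the free lottery. In each type-block pair with $y$ occupants, keep a uniformly random subset whose size is $\lfloor\alpha y\rfloor$ or $\lceil\alpha y\rceil$, with mean $\alpha y$. The result is feasible, because $\alpha y\le\lambda_{pq}$ and $\lambda_{pq}$ is an integer. Every agent keeps her item with probability exactly $\alpha$, whatever the reports. This mechanism is truthful in expectation and has price $1/\alpha$, but it is wasteful. Following it with improving moves until none remains gives a non-wasteful mechanism with price at most $1/\alpha$, which need not be truthful.

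\subsection{The Logarithm Is Necessary}

\begin{theorem}\label{thm:log}
Fix $K\ge1$ and a rational $\alpha\in(0,1)$. There is a sequence of core markets with quota $\alpha$ and large blocks on which the following hold.
\begin{enumerate}
\item[(i)] Some $K$-balanced preferences give $\LPoD(u)\ge(1-o(1))K\ln m/\ln\frac1{1-\alpha}$.
\item[(ii)] For every universally truthful, non-wasteful mechanism $\mathcal A$, some $K$-balanced preferences give $\LOT(u)/u(\mathcal A)\ge(1-o(1))\frac{1-\alpha}{\alpha}K\ln m$.
\end{enumerate}
In both cases, $\OPT(u)$, $\OPT_C(u)$ and $\LOT(u)$ agree up to a factor $1+o(1)$.
\end{theorem}

For part (ii), we show that a deterministic mechanism cannot offer an agent only a few items of a block.

\begin{lemma}\label{lem:menu}
Consider a deterministic, truthful, non-wasteful mechanism on a core market with $g=1$. Fix $i\in N_1$ and the reports of the rest of $N_1$. Let $O_i$ be the set of core items that $i$ can obtain by some report. Then $O_i$ is empty, or it omits at most $\lambda-1$ core items.
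\end{lemma}

\begin{proof}
Let $j\in O_i$. Let $i$ report utility $3$ for the core items outside $O_i$, utility $2$ for $j$, and utility $1$ for everything else. By truthfulness she gets $j$. By non-wastefulness, every core item outside $O_i$ is occupied. All occupants of the core block belong to $N_1$, so there are at most $\lambda-1$ besides her.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Take $g=1$, and let $b\to\infty$ with $\lambda=\alpha b$ an integer. Give $d=\lceil b/\ln b\rceil$ core items weight $1$, and give the other core items weight $K$. The total weight is $W=(1-o(1))Kb$, so $\beta=K\lambda/W$ tends to $\alpha$. Let $n_1=\lceil W\ln b\rceil$, and let the other types have $O(n_1)$ agents in total. Then $l=O(\ln b)$, so the blocks are large and $\ln m=(1+o(1))\ln b$.

A \emph{regular} agent draws one core item with probability proportional to its weight. She has utility $2$ for that item, $1$ for outer items and $0$ for the other core items. All agents of $N_1$ are regular, except for one \emph{flexible} agent. She has utility $B=n^2$ for every core item and $0$ for outer items. Agents draw independently, and all agents break ties independently and uniformly at random.

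Exchanging two items of the same block in a ranking changes its probability by at most a factor $K$. These preferences are therefore $K$-balanced. The agents other than the flexible one contribute at most $2n=o(B/\ln b)$ to any assignment. So $\OPT(u)$ and $\OPT_C(u)$ equal $(1+o(1))B$, and it suffices to estimate the probability that the flexible agent gets a core item.

\emph{The free lottery.} The number $t$ of regular agents before her is uniform on $\{0,\dots,n_1-1\}$. By~\eqref{eq:outer}, she succeeds if some core item has not been drawn by them. Fix $\eps>0$ and let $t\le(1-\eps)W\ln b$. The number of undrawn items among the $d$ light ones has mean $d(1-1/W)^t\ge b^{\eps-o(1)}$. Its variance is at most its mean, because $(1-2/W)^t\le(1-1/W)^{2t}$. By Chebyshev's inequality, it is positive with probability $1-o(1)$. Since $\eps$ is arbitrary, $\LOT(u)=(1+o(1))B$.

\emph{The quota lottery.} She succeeds only if the regular agents before her have drawn fewer than $\lambda$ distinct items. This has probability at most $\E C/n_1$, where $C$ is the number of draws needed to see $\lambda$ distinct items. After $y$ distinct items have been seen, a draw is new with probability at least $1-Ky/W$. Hence
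\[
\frac{\E C}{n_1}\le\frac1{n_1}\int_0^\lambda\frac{dy}{1-Ky/W}
=\frac{W}{Kn_1}\ln\frac1{1-\beta}
=(1+o(1))\frac{\ln\frac1{1-\alpha}}{K\ln b}.
\]
This proves (i).

\emph{Other mechanisms.} First let all of $N_1$ be regular. Define $O_i$ as in Lemma~\ref{lem:menu}, for the deterministic mechanism drawn by $\mathcal A$. The set $O_i$ is independent of the item drawn by $i$. If that item lies in $O_i$, then by truthfulness she gets it. A nonempty $O_i$ has weight at least $W-K\lambda=(1-\beta)W$. At most $\lambda$ agents get core items, so
\[
(1-\beta)\sum_{i\in N_1}\Pr[O_i\ne\emptyset]\le\lambda .
\]
Some agent $i$ therefore has
\[
\Pr[O_i\ne\emptyset]\le\frac{\lambda}{(1-\beta)n_1}=(1+o(1))\frac{\alpha}{(1-\alpha)K\ln b}.
\]
Make her the flexible agent. This does not change $O_i$, and she can get a core item only if $O_i\neq\emptyset$. This proves (ii).
\end{proof}

\section{Discussion and Future Work}

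For a planner, the worst-case price of diversity is governed by the quotas alone. For the lottery, and for truthful, non-wasteful mechanisms in general, it also depends on how similar the items under one quota are. This suggests applying quotas to groups of comparable items, such as flats of the same size within a building. If those groups are large and their items are identical, Theorem~\ref{thm:uniform} applies to them. The stricter policy then has the better worst-case guarantee.

\subsection{Overlapping attributes}

The proofs of Theorem~\ref{thm:uniform}(i), Theorem~\ref{thm:noisy} and the first part of Theorem~\ref{thm:general} use only one property of the quotas: a block with fewer than $\lambda_q$ occupants admits any further agent. They therefore hold unchanged when each block has caps for any number of overlapping attributes, such as ethnicity and income, with $\lambda_q$ the smallest cap in block $q$ and $\alpha=\min_q\lambda_q/b_q$. The bounds do not depend on the number of attributes.

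\subsection{Further questions}

Our lower bounds are worst-case statements, and they do not estimate the loss in any actual housing market. Three questions remain open.
\begin{itemize}
\item Does Theorem~\ref{thm:log}(ii) hold for mechanisms that are only truthful in expectation?
\item For identical items and small capacities, can a truthful, non-wasteful mechanism avoid the factor $l^{1/(\lambda+1)}$?
\item Our impossibility proofs move an agent within a block in which her type may be at capacity. If non-wastefulness is weakened to allow such moves to be refused, can a truthful mechanism have a price that depends only on $\alpha$?
\end{itemize}

\end{document}
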